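# Nested uniform interpolation and bisimulation quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Giessen, Jalali, and Kuznets derive uniform interpolation from two properties of nested sequents. The first, NUIP, asks for uniform multiformula interpolants. The second, BNUIP, requires these interpolants to be bisimulation quantifiers. We ask whether the implications from BNUIP to NUIP and from NUIP to uniform interpolation can be reversed. We prove that, for every normal modal logic, the NUIP implies the BNUIP over the countable models of the logic. Nesting is essential: we construct a decidable logic with the finite model property and uniform interpolation whose interpolants are not bisimulation quantifiers, either over its countable models or over its Kripke frames. Over finite models, the BNUIP is strictly stronger than the NUIP, although the two coincide for transitive logics with the finite model property. Finally, a consistent normal extension of S4 with uniform interpolation has the NUIP exactly when it is contained in Grz.2 or is one of S5 and Triv.

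## 1 Introduction

Uniform interpolation makes it possible to remove an atomic proposition from a formula while keeping all consequences that do not mention it. A normal modal logic $\mathsf L$ has the *uniform interpolation property* (UIP) if for every formula $\varphi$ and atom $p$ there is a formula $\exists p\varphi$, built from the atoms of $\varphi$ other than $p$, such that for all $p$-free $\psi$,
$$\vdash_{\mathsf L}\varphi\to\psi\quad\Longleftrightarrow\quad\vdash_{\mathsf L}\exists p\varphi\to\psi .$$
The property goes back to Pitts's theorem on intuitionistic logic [12]. It holds for K, GL, and Grz [16] and fails for S4 [7].

Uniform interpolants are usually read as *bisimulation quantifiers*: $\exists p\varphi$ holds at a world iff $\varphi$ holds at some world bisimilar to it up to $p$ [3, 5, 16]. When this reading is correct over a class of models, we say that the logic has the BUIP over that class. Semantic proofs of the UIP typically establish the BUIP. The converse direction is known under additional hypotheses. For instance, Sano [13, Sects. 4 and 7] obtains it for tense logics from compactness and a Hennessy–Milner property of the frame class.

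Van der Giessen, Jalali, and Kuznets [8] approach the UIP through nested sequents. Following earlier work on Craig interpolation [4, 10] (see [9] for a survey), their interpolants are *multiformulas*, which describe a finite tree of worlds. They define a nested-sequent property NUIP and a bisimulation version BNUIP, and show that
$$\text{BNUIP}\ \Longrightarrow\ \text{NUIP}\ \Longrightarrow\ \text{UIP}.$$
They then prove the BNUIP for K, D, and T, and its hypersequent analog for S5. The nested properties serve there as induction hypotheses, and the BNUIP is only described as possibly stronger than the NUIP.

The aim of this paper is to find out how strong these properties are. The NUIP turns out to depend only on the logic, and neither on a calculus nor on a choice of semantics. We prove the following.

1. For every normal modal logic, the NUIP is equivalent to the BNUIP over the countable models of the logic (Theorem 9). Thus, a condition on provability alone guarantees that uniform interpolants are bisimulation quantifiers over these models.
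2. The corresponding statement for formulas is false. There is a decidable logic with the finite model property (FMP) and the UIP that lacks the BUIP over its countable models and over its Kripke frames (Theorem 15).
3. Over finite models, the equivalence fails even for a finitely axiomatized logic with the FMP (Theorem 19). It holds for extensions of K4 with the FMP (Proposition 20).
4. A consistent normal extension of S4 has the NUIP iff it has the UIP and either is contained in Grz.2 or is S5 or Triv (Theorem 24).

Over countable models, the relations are therefore
$$\text{BNUIP}\ \Longleftrightarrow\ \text{NUIP}\ \Longrightarrow\ \text{BUIP}\ \Longrightarrow\ \text{UIP},$$
and neither one-way arrow can be reversed. We are not aware of an earlier normal modal logic separating the last two properties.

The proof of the first result adapts the Henkin-style construction behind the omitting types theorem. The second combines bounded bisimulations, as used in [7, 16], with the well-known recession frame. The fourth relies on Maksimova's description of the extensions of S4 with Craig interpolation [6], recently completed by Santschi and Vooijs [14]. The closest negative result known to us is due to Kuznets and Lellmann [11], who showed that the multiformula method for Craig interpolation fails for the hypersequent system of Gödel logic.

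Section 2 restates the definitions in a form convenient for us. Section 3 proves the equivalence over countable models, and Sect. 4 gives the two counterexamples. Section 5 treats extensions of S4, and Sect. 6 lists open questions.

## 2 Preliminaries

We use the basic modal language over a countably infinite set of atoms. All logics are normal and consistent. Standard facts used without reference can be found in [1, 2].

**Definition 1 (Models).** An *$\mathsf L$-model* is a Kripke model in which all theorems of $\mathsf L$ are true at all worlds. An *$\mathsf L$-frame* is a frame validating $\mathsf L$. A class of $\mathsf L$-models is *adequate* if every $\mathsf L$-consistent formula is true at some world of one of its members.

The canonical model $\mathcal M^c=(W^c,R^c,V^c)$ forms an adequate class by itself. The countable (possibly finite) $\mathsf L$-models also form one. The finite $\mathsf L$-models form one iff $\mathsf L$ has the FMP. Every finite $\mathsf L$-model is bisimilar to a model on a finite $\mathsf L$-frame, namely its quotient by modal equivalence.

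For a finite set $P$ of atoms, we write $u\equiv_n v$ if $u$ and $v$ agree on all formulas over $P$ of modal depth at most $n$. This relation coincides with $n$-bisimilarity over $P$. It has finitely many classes, each defined by a *characteristic formula* over $P$.

**Definition 2 (Shapes and multiformulas).** A *shape* $T$ is the label set of a nested sequent, i.e., a finite tree of labels with root $1$. An *interpretation* of $T$ into $\mathcal M=(W,R,V)$ is a map $\mathcal I:T\to W$ such that $\mathcal I(\sigma)R\,\mathcal I(\tau)$ whenever $\tau$ is a child of $\sigma$.

A *multiformula* on $T$ is a Boolean combination of labeled formulas $\sigma:\varphi$ with $\sigma\in T$. We set $\mathcal M,\mathcal I\models\sigma:\varphi$ iff $\mathcal M,\mathcal I(\sigma)\models\varphi$, and treat the connectives classically. A multiformula is *satisfiable* if it is true under some interpretation of $T$ into an $\mathsf L$-model.

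A *description* $\Theta$ assigns a formula $\Theta(\sigma)$ to each $\sigma\in T$ and is identified with $\bigwedge_{\sigma}\sigma:\Theta(\sigma)$.

Every multiformula is equivalent to a finite disjunction of descriptions with no new atoms.

**Lemma 3.** *A satisfiable multiformula is satisfied in every adequate class.*

*Proof.* It suffices to consider a description $\Theta$. Put $\theta_\sigma:=\Theta(\sigma)\wedge\bigwedge_\tau\Diamond\theta_\tau$, where $\tau$ ranges over the children of $\sigma$. Then $\Theta$ is true under some interpretation into $\mathcal M$ iff $\theta_1$ is true at some world of $\mathcal M$. ∎

**Definition 4 (NUIP).** A *nested interpolant* of a multiformula $\mho$ on $T$ with respect to $p$ is a multiformula $E$ on $T$ such that

- (i) $\mathit{Var}(E)\subseteq\mathit{Var}(\mho)\setminus\{p\}$;
- (ii) $\mho\wedge\neg E$ is not satisfiable;
- (iii) for every $p$-free multiformula $\Psi$ on $T$, if $E\wedge\Psi$ is satisfiable, then so is $\mho\wedge\Psi$.

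The logic $\mathsf L$ has the *NUIP* if nested interpolants exist for all $T$, $\mho$, and $p$.

Nested interpolants are unique up to equivalence. For $T=\{1\}$, they are the ordinary uniform interpolants.

A *bisimulation up to $p$* is a bisimulation that need not respect the atom $p$. We call $(\mathcal M',\mathcal I')$ a *$p$-variant* of $(\mathcal M,\mathcal I)$ if such a bisimulation relates $\mathcal I'(\sigma)$ to $\mathcal I(\sigma)$ for every $\sigma$. A $p$-variant satisfies the same $p$-free multiformulas as the original.

**Definition 5 (BNUIP and BUIP).** Let $\mathcal C$ be an adequate class. The logic $\mathsf L$ has the *BNUIP over $\mathcal C$* if for all $T$, $\mho$, and $p$ there is an $E$ satisfying (i), (ii), and

- (iii)′ if $\mathcal M\in\mathcal C$ and $\mathcal M,\mathcal I\models E$, then $\mho$ is true in a $p$-variant $(\mathcal M',\mathcal I')$ of $(\mathcal M,\mathcal I)$ with $\mathcal M'\in\mathcal C$.

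The *BUIP over $\mathcal C$* is the restriction of this property to $T=\{1\}$.

As observed in [8], condition (iii)′ implies (iii). Hence, the BNUIP implies the NUIP, and the BUIP implies the UIP.

**Remark 6.** The definitions in [8] are stated in the dual form. Descriptions on $T$ are, up to equivalence, the negations of nested sequents $\Gamma$ with label set $T$, and $E$ is the negation of their $A_p(\Gamma)$. Allowing arbitrary multiformulas changes nothing, since a disjunction of interpolants is an interpolant of the disjunction. In [8], the NUIP is attributed to a calculus and evaluated in a chosen class of models. The rules of the calculus do not occur in the definition, and by Lemma 3 the choice of an adequate class is immaterial. So a logic without the NUIP has no sound and complete nested calculus with this property.

## 3 Nested uniform interpolation over countable models

Let $\mathrm{th}(w)$ be the set of $p$-free formulas true at a world $w$. Suppose that $\exists p\varphi$ holds at $w$. By compactness, some maximal consistent set contains $\varphi$ and $\mathrm{th}(w)$. However, its diamonds may require successors whose $p$-free theories are not realized by any successor of $w$. We use nested interpolants to choose the maximal consistent sets so that this never happens.

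**Definition 7 (Lift).** Let $\mathcal J$ be an interpretation of a shape $S$ into an $\mathsf L$-model. A *lift* of $\mathcal J$ is an interpretation $\mathcal K$ of $S$ into $\mathcal M^c$ such that $\mathrm{th}(\mathcal J(\sigma))\subseteq\mathcal K(\sigma)$ for all $\sigma\in S$.

In particular, $\mathcal J(\sigma)$ and $\mathcal K(\sigma)$ agree on all $p$-free formulas.

**Lemma 8.** *Let $E$ be a nested interpolant of $\mho$, and let $\mathcal J$ be an interpretation into an $\mathsf L$-model $\mathcal M$. Then $\mathcal M,\mathcal J\models E$ iff some lift of $\mathcal J$ satisfies $\mho$.*

*Proof.* If a lift satisfies $\mho$, then it satisfies $E$ by (ii). Since $E$ is $p$-free, $\mathcal J$ satisfies $E$ too.

Conversely, let $\mathcal M,\mathcal J\models E$. Give $W^c$ the Stone topology. The relation $R^c$ is closed, so the interpretations of the shape $S$ form a compact subspace of $(W^c)^S$. For each description $\Psi$ with $\Psi(\sigma)\in\mathrm{th}(\mathcal J(\sigma))$ for all $\sigma$, consider the closed set of interpretations satisfying $\mho\wedge\Psi$. It is non-empty by (iii) and Lemma 3. These sets are closed under finite intersections, so they have a common element. This element is the required lift. ∎

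**Theorem 9.** *A normal modal logic $\mathsf L$ has the NUIP iff it has the BNUIP over the countable $\mathsf L$-models.*

*Proof.* Only the direction from left to right needs proof. Let $E$ be a nested interpolant of a multiformula $\mho$ on $T$. Let $\mathcal M=(W,R,V)$ be a countable $\mathsf L$-model with $\mathcal M,\mathcal I\models E$.

A *stage* is a triple $(S,\mathcal J,\Theta)$ consisting of a shape $S\supseteq T$, an interpretation $\mathcal J\supseteq\mathcal I$ of $S$ into $\mathcal M$, and a description $\Theta$ on $S$ that is satisfied by some lift of $\mathcal J$. A stage $(S',\mathcal J',\Theta')$ *extends* it if $S\subseteq S'$, $\mathcal J\subseteq\mathcal J'$, and $\vdash_{\mathsf L}\Theta'(\sigma)\to\Theta(\sigma)$ for all $\sigma\in S$.

By Lemma 8, some lift of $\mathcal I$ satisfies $\mho$. Writing $\mho$ as a disjunction of descriptions, we obtain an initial stage $(T,\mathcal I,\Theta_0)$ such that $\Theta_0$ implies $\mho$.

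Let $(S,\mathcal J,\Theta)$ be a stage, $\mathcal K$ a lift of $\mathcal J$ satisfying $\Theta$, and $\sigma\in S$. The stage can be extended in three ways.

**(1) Deciding a formula $\chi$ at $\sigma$.** Conjoin to $\Theta(\sigma)$ whichever of $\chi$ and $\neg\chi$ belongs to $\mathcal K(\sigma)$.

**(2) Covering a successor $v$ of $\mathcal J(\sigma)$.** Add a new child $\tau$ of $\sigma$, with $\mathcal J'(\tau):=v$ and $\Theta'(\tau):=\top$. For each $\psi\in\mathrm{th}(v)$, we have $\Diamond\psi\in\mathrm{th}(\mathcal J(\sigma))\subseteq\mathcal K(\sigma)$. Hence, $\mathrm{th}(v)\cup\{\chi\mid\Box\chi\in\mathcal K(\sigma)\}$ is consistent. Mapping $\tau$ to a maximal consistent extension of this set extends $\mathcal K$ to a lift of $\mathcal J'$.

**(3) Witnessing $\Diamond\chi$, provided $\vdash_{\mathsf L}\Theta(\sigma)\to\Diamond\chi$.** Add a new child $\tau$ of $\sigma$ with $\Theta'(\tau):=\chi$. We must find a suitable value for $\mathcal J'(\tau)$ in $\mathcal M$.

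Since $\Diamond\chi\in\mathcal K(\sigma)$, we can extend $\mathcal K$ to an interpretation $\mathcal K'$ into $\mathcal M^c$ satisfying $\Theta'$. By the NUIP, $\Theta'$ has a nested interpolant $E'$, and $\mathcal K'$ satisfies it. Write $E'$ as a disjunction of $p$-free descriptions, and let $\Xi$ be a disjunct satisfied by $\mathcal K'$.

For $\rho\in S$, the formula $\Xi(\rho)$ belongs to $\mathcal K(\rho)$, so it is true at $\mathcal J(\rho)$. Likewise, $\Diamond\Xi(\tau)$ belongs to $\mathcal K(\sigma)$, so it is true at $\mathcal J(\sigma)$. Let $\mathcal J'(\tau)$ be a successor of $\mathcal J(\sigma)$ satisfying $\Xi(\tau)$. Then $\mathcal M,\mathcal J'\models E'$. By Lemma 8, some lift of $\mathcal J'$ satisfies $\Theta'$, so we have obtained a stage.

There are countably many labels, formulas, and worlds of $\mathcal M$, and therefore countably many tasks of these three kinds. Schedule each task infinitely often, and perform it whenever it applies. This yields a chain of stages $(S_k,\mathcal J_k,\Theta_k)$. Let $S_\infty$ and $\mathcal J_\infty$ be the unions of the first two components. For $\sigma\in S_\infty$, put
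$$t_\sigma:=\{\chi\mid{}\vdash_{\mathsf L}\Theta_k(\sigma)\to\chi\text{ for some }k\}.$$

Any finitely many statements of the form $\chi\in t_\sigma$ are simultaneously true of a lift belonging to a sufficiently late stage. Together with (1), this shows that

- each $t_\sigma$ is a maximal consistent set;
- $\mathrm{th}(\mathcal J_\infty(\sigma))\subseteq t_\sigma$;
- $t_\sigma R^c t_\tau$ whenever $\tau$ is a child of $\sigma$.

Define $\mathcal M'=(W',R',V')$ by
$$W':=\{(\mathcal J_\infty(\sigma),t_\sigma)\mid\sigma\in S_\infty\},\qquad (u,s)R'(v,t)\iff uRv\text{ and }sR^ct,$$
with an atom $q$ true at $(u,s)$ iff $q\in s$. By induction on $\chi$, we have $\mathcal M',(u,s)\models\chi$ iff $\chi\in s$. In the diamond case, one direction follows from the definition of $R^c$ and the other from (3). Thus, $\mathcal M'$ is a countable $\mathsf L$-model.

The first projection respects all atoms other than $p$ and preserves the accessibility relation. By (2), every successor of $u$ is the projection of a successor of $(u,s)$. So the graph of the projection is a bisimulation up to $p$. Setting $\mathcal I'(\sigma):=(\mathcal I(\sigma),t_\sigma)$ gives a $p$-variant of $(\mathcal M,\mathcal I)$ that satisfies $\Theta_0$ and, hence, $\mho$. ∎

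**Remark 10.** The frame of $\mathcal M'$ is an induced subframe of the product of the frames of $\mathcal M$ and $\mathcal M^c$. Suppose that a class of $\mathsf L$-frames is defined by universal Horn sentences and contains the canonical frame. Then the same proof derives from the NUIP the BNUIP over the countable models on frames of that class.

Even when $T=\{1\}$, step (3) uses interpolants for arbitrarily large shapes. They have the following consequence for ordinary interpolants, over models of any size.

**Corollary 11.** *Let $\mathsf L$ have the NUIP. Let $\varphi$ be a formula, and let $\psi$ be a $p$-free modal formula in which countable conjunctions are allowed. If $\varphi\to\psi$ is true throughout every $\mathsf L$-model, then so is $\exists p\varphi\to\psi$.*

*Proof.* Suppose that $\exists p\varphi\wedge\neg\psi$ is true at a world $w$ of an $\mathsf L$-model. Close $\{w\}$ under a choice of witnesses for the modalities in all ordinary formulas and all subformulas of $\psi$. The resulting submodel is countable and preserves the truth of these formulas, so it is an $\mathsf L$-model. Theorem 9 yields a $p$-variant satisfying $\varphi$. By bisimulation invariance, this variant still refutes $\psi$. ∎

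## 4 Uniform interpolation without bisimulation quantifiers

We now show that Theorem 9 fails if nested sequents are replaced by formulas, and that it fails if countable models are replaced by finite ones. Both examples use the atom-free formulas
$$\delta:=\Box\bot,\qquad\alpha:=\Diamond\Box\bot,\qquad\beta:=\neg\alpha\wedge\neg\delta .$$
Exactly one of them is true at any world, and we call it the *color* of that world. We write $R[w]$ for the set of successors of $w$.

### 4.1 A counterexample over countable models

**Definition 12.** A frame is *capped* if its set of worlds is $\{x,y,e\}\sqcup B$ and there are non-empty sets $S,C\subseteq B$ such that
$$R[x]=\{y\}\cup S\cup C,\qquad R[y]=\{e\}\cup S,\qquad R[e]=\varnothing,$$
$$C\subseteq R[b]\subseteq B\ \text{ for }b\in B,\qquad R[c]=C\ \text{ for }c\in C.$$
We call $C$ the *cap*. Let $\mathsf L_1$ be the logic of all capped frames.

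In a capped model, the formulas $\delta$, $\alpha$, and $\Diamond\alpha$ define $e$, $y$, and $x$ respectively. For a conjunction $\nu$ of literals, $\Box\Diamond\nu$ is true at $b\in B$ iff $\nu$ is true somewhere in $C$.

**Lemma 13.** *The logic $\mathsf L_1$ has the FMP and is decidable.*

*Proof.* Given a formula and a capped model, identify worlds that agree on all subformulas and on membership in $\{x\}$, $\{y\}$, $\{e\}$, $S$, and $C$. Relate two classes iff some of their members are related. This filtration is capped, and its size is computably bounded. ∎

**Lemma 14.** *Let $P$ be a finite set of atoms, $p\notin P$, and $n\ge2$. Let $(\mathcal M_1,w_1)$ and $(\mathcal M_2,w_2)$ be pointed capped models with $w_1\equiv_{n+2}w_2$ over $P$. Then $(\mathcal M_2,w_2)$ has a capped $p$-variant that is $n$-bisimilar to $(\mathcal M_1,w_1)$ over $P\cup\{p\}$.*

*Proof.* The worlds $w_1$ and $w_2$ agree on $\delta$, $\alpha$, and $\Diamond\alpha$. If they are $e_1$ and $e_2$, it suffices to change the value of $p$ at $e_2$. In the other cases, we may assume the following.

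> $(*)$ The worlds $x_1,y_1,e_1$ agree on $P$ with $x_2,y_2,e_2$ respectively. Every world of $S_1$ is $\equiv_n$-equivalent to a world of $S_2$, and conversely.

Indeed, if $w_i=x_i$, then $y_1\equiv_{n+1}y_2$, and $(*)$ follows. If $w_i=y_i$, we only need to adjust the valuation at $x_1$. If $w_i\in B_i$, we replace $S_i$ by $\{w_i\}$ and adjust the valuation at $x_1,y_1,e_1$. None of these changes affects the submodel generated by $w_i$.

By $(*)$, some world of $B_1$ is $\equiv_2$-equivalent to a world of $B_2$. So $C_1$ and $C_2$ realize the same valuations of $P$. Define a capped model $\mathcal M_3$ by
$$\begin{aligned}
C_3&:=\{(c_1,c_2)\in C_1\times C_2\mid c_1\equiv_0c_2\},\\
B_3&:=C_3\ \sqcup\ \{(u,v,k)\mid u\in B_1,\ v\in B_2,\ 0\le k\le n,\ u\equiv_kv\}\ \sqcup\ B_2,\\
S_3&:=\{(u,v,n)\mid u\in S_1,\ v\in S_2,\ u\equiv_nv\},
\end{aligned}$$
with $x_3:=(x_1,x_2)$, $y_3:=(y_1,y_2)$, and $e_3:=(e_1,e_2)$. Every world of $B_3$ sees all of $C_3$. The remaining edges inside $B_3$ are the following:

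- $(u,v,k+1)$ sees $(u',v',k)$ if $uR_1u'$ and $vR_2v'$;
- both $(u,v,0)$ and $v\in B_2$ see $v'\in B_2$ if $vR_2v'$.

The atom $p$ is evaluated at the $\mathcal M_1$-coordinate and is false on the copy of $B_2$. All other atoms are evaluated at the $\mathcal M_2$-coordinate, which for $v\in B_2$ is $v$ itself.

The sets $C_3$ and $S_3$ project onto $C_i$ and $S_i$ for both $i=1,2$. Moreover, if $u\equiv_{k+1}v$, then each successor of either world is $\equiv_k$-equivalent to a successor of the other. It follows that the projection to $\mathcal M_2$ is a bisimulation up to $p$.

Over $P\cup\{p\}$, the same two facts show that $(c_1,c_2)$ is bisimilar to $c_1$. By induction on $k$, they also show that $(u,v,k)$ is $k$-bisimilar to $u$. Consequently, $y_3$ and $x_3$ are $n$-bisimilar to $y_1$ and $x_1$. The required world is $x_3$, $y_3$, or $(w_1,w_2,n)$, according to the case. ∎

**Theorem 15.** *The logic $\mathsf L_1$ has the UIP. However, there are a formula $\varphi$ and a countable model $\mathcal M$ on an $\mathsf L_1$-frame, with a world $x$, such that $\mathcal M,x\models\exists p\varphi$ while no $p$-variant of $(\mathcal M,x)$ in any $\mathsf L_1$-model satisfies $\varphi$.*

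*In particular, $\mathsf L_1$ lacks the BUIP over its countable models, over all its models, and over the models on its Kripke frames.*

*Proof.* Let $\chi$ have modal depth at most $n$, where $n\ge2$, and put $P:=\mathit{Var}(\chi)\setminus\{p\}$. Take the disjunction of the characteristic formulas of those $\equiv_{n+2}$-classes that contain a pointed capped model of $\chi$. It satisfies (i) and (ii). By Lemma 14, it satisfies (iii)′ over capped models. So it is a uniform interpolant of $\chi$.

**The model.** Let $\mathcal M$ have the worlds $\{x,y,e\}\sqcup\omega$, with
$$R[x]=\{y\}\cup\omega,\quad R[y]=\{e\}\cup\omega,\quad R[e]=\varnothing,\quad R[m]=\{k\in\omega\mid k\ge m-1\}.$$
The atom $q$ is true only at $0$, and all other atoms are false everywhere.

Consider the ultrafilter extension $\mathcal U$ of $\mathcal M$. Let $B$ be the set of ultrafilters containing $\omega$, and let $C$ be the set of non-principal ones. A world $w$ of $\mathcal M$ sees exactly the ultrafilters containing $R[w]$. Every world of $\mathcal M$ has finitely many predecessors, so members of $C$ see no principal ultrafilter. Every infinite subset of $\omega$ is seen by all of $\omega$, so members of $C$ see one another.

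Thus, $\mathcal U$ is capped, with $S=B$ and cap $C$. Since validity is reflected by ultrafilter extensions, $\mathcal M$ is based on an $\mathsf L_1$-frame.

**The interpolant is true.** Put
$$\varphi:=\Diamond(\alpha\wedge\Box\neg p)\wedge\Diamond(\neg\alpha\wedge p).$$
Add to $\mathcal U$ a disjoint copy $C'$ of $C$ with the same valuation. Let $x$ and all worlds of $B$ additionally see all of $C'$, and let each world of $C'$ see exactly $C'$. Make $p$ true exactly on $C'$. The result is capped, with the same set $S$ and cap $C'$, and it satisfies $\varphi$ at $x$.

Collapsing $C'$ onto $C$ is a bisimulation up to $p$. Therefore, $\exists p\varphi$ holds at $x$ in $\mathcal U$ and, hence, in $\mathcal M$.

**There is no variant.** For every $k\ge0$,
$$\vdash_{\mathsf L_1}\ \varphi\wedge\Diamond(\neg\alpha\wedge\Box\neg q)\ \to\ \Box(\neg\alpha\wedge p\to\Box^k\neg q).\tag{1}$$
Indeed, in a capped model the antecedent can hold only at $x$. Its first conjunct makes $p$ false on $S$, and its second makes $q$ false on $C$. A successor of $x$ satisfying $\neg\alpha\wedge p$ then lies in $C$ and satisfies $\Box^k\neg q$.

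Now suppose that $(\mathcal M',x')$ is a $p$-variant of $(\mathcal M,x)$ satisfying $\varphi$, where $\mathcal M'$ is an $\mathsf L_1$-model. The world $2$ witnesses $\Diamond(\neg\alpha\wedge\Box\neg q)$ at $x$, so this formula also holds at $x'$. By $\varphi$ and (1), some successor $v$ of $x'$ satisfies $\neg\alpha$ and all the formulas $\Box^k\neg q$. But $v$ is bisimilar up to $p$ to a successor of $x$ other than $y$, that is, to some $m\in\omega$. Since $m$ satisfies $\Diamond^mq$, this is a contradiction. ∎

**Remark 16.** The proof also shows that the UIP does not suffice for Corollary 11. The $p$-free formula
$$\Diamond(\neg\alpha\wedge\Box\neg q)\to\Diamond\Big(\neg\alpha\wedge\bigwedge_k\Box^k\neg q\Big)$$
follows from $\varphi$ over $\mathsf L_1$-models, but it does not follow from $\exists p\varphi$.

### 4.2 A counterexample over finite models

The second example rests on a familiar fact: if $g\circ f$ is the identity on a finite set, then so is $f\circ g$, whereas this can fail on an infinite set.

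**Definition 17.** Let $\mathsf L_2$ be the extension of K by the axioms
$$\Diamond(\gamma\wedge p)\to\Box(\gamma\to p)\quad\text{for }\gamma\in\{\alpha,\beta,\delta\},\qquad\quad\alpha\wedge p\to\Box(\beta\to\Box(\alpha\to\Box(\alpha\to p))).$$

These axioms are equivalent to Sahlqvist formulas. So $\mathsf L_2$ is complete for its frames, which are characterized by two conditions:

- **(F1)** every world has at most one successor of each color;
- **(F2)** every path with color sequence $\alpha\beta\alpha\alpha$ ends at its first world.

Let $w$ be a world of a model $\mathcal M$ on an $\mathsf L_2$-frame. We define its *unfolding* $U(\mathcal M,w)$ as follows.

- The worlds are the color sequences of paths from $w$ that do not contain the factor $\alpha\beta\alpha\alpha$. The root is the one-letter sequence.
- By (F1), each such word $s$ determines the endpoint $\mathrm{end}(s)$ of its path. The word $s$ inherits the valuation of $\mathrm{end}(s)$.
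- For each color $\gamma$ of a successor of $\mathrm{end}(s)$, there is one edge from $s$. It leads to $s\gamma$, except when $s=s'\alpha\beta\alpha$ and $\gamma=\alpha$, in which case it leads to $s'\alpha$.

**Lemma 18.** *The map $\mathrm{end}$ is a bounded morphism, and $U(\mathcal M,w)$ is based on an $\mathsf L_2$-frame.*

*Proof.* In the exceptional case, $\mathrm{end}(s'\alpha)$ is the $\alpha$-successor of $\mathrm{end}(s)$ by (F2). So $\mathrm{end}$ is a bounded morphism, and the color of each word is its last letter. Condition (F1) is then immediate. A path with colors $\alpha\beta\alpha\alpha$ starting at $s$ is necessarily $s,\ s\beta,\ s\beta\alpha,\ s$, which gives (F2). ∎

**Theorem 19.** *The logic $\mathsf L_2$ has the FMP and the NUIP. It lacks the BUIP, and therefore the BNUIP, over the finite $\mathsf L_2$-models.*

*Proof.* Note that an edge of an unfolding increases the length of a word by at most one.

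**FMP.** A consistent formula of depth $d$ is true at the root of some unfolding. Keep the words of length at most $d+1$, together with $s\delta$ for each such word $s$ ending in $\alpha$. In the induced submodel, add a loop at each word ending in $\beta$ that has lost all its successors.

All colors are preserved. Conditions (F1) and (F2) still hold, because a new loop is the only edge leaving its world and has colors $\beta\beta$. Words of length at most $d$ have the same successors as before. So the formula remains true at the root.

**NUIP.** Let $\mho$ be a multiformula on a shape $T$ of height $h$, and let its formulas have depth at most $d$. Put $n:=h+d$ and $P:=\mathit{Var}(\mho)\setminus\{p\}$. The *profile* of $(\mathcal M,\mathcal I)$ consists of the $\equiv_{n+2}$-class of $\mathcal I(1)$ and the colors of all the worlds $\mathcal I(\sigma)$. There are finitely many profiles, each defined by a multiformula over $P$. Let $E$ be the disjunction of the profiles of those pairs, based on $\mathsf L_2$-frames, that satisfy $\mho$. Conditions (i) and (ii) hold.

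We verify (iii)′ over models on $\mathsf L_2$-frames. Let $(\mathcal M_1,\mathcal I_1)$ satisfy $\mho$, let $(\mathcal M_2,\mathcal I_2)$ have the same profile, and put $U_i:=U(\mathcal M_i,\mathcal I_i(1))$. For $k\le n$, consider the formulas
$$\gamma_0\wedge\Diamond(\gamma_1\wedge\dots\wedge\Diamond(\gamma_k\wedge\ell)\dots),$$
where the $\gamma_j$ are colors and $\ell$ is $\top$ or a literal over $P$. They have depth at most $n+2$. Hence, $U_1$ and $U_2$ have the same words of length at most $n+1$, with the same valuations of $P$. They also have the same edges leaving words of length at most $n$.

Define an interpretation $\tilde{\mathcal I}_i$ into $U_i$ by sending $1$ to the root and following the colors prescribed by $\mathcal I_i$. By (F1), we have $\mathrm{end}\circ\tilde{\mathcal I}_i=\mathcal I_i$. Since the profiles agree, $\tilde{\mathcal I}_1=\tilde{\mathcal I}_2$, and the values of this map have length at most $h+1$.

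Now copy the valuation of $p$ from $U_1$ to $U_2$ on all words of length at most $n+1$. This turns $(U_2,\tilde{\mathcal I}_2)$ into a $p$-variant of $(\mathcal M_2,\mathcal I_2)$ that satisfies $\mho$. Thus, (iii)′ holds, and so does (iii).

**Failure over finite models.** Let $\mathcal M$ have the worlds $u,v,e$, with $R[u]=\{u,v,e\}$, $R[v]=\{u\}$, $R[e]=\varnothing$, and all atoms false. The colors of $u,v,e$ are $\alpha,\beta,\delta$ respectively, and both (F1) and (F2) hold. Put
$$\varphi:=p\wedge\Diamond(\alpha\wedge\Diamond(\beta\wedge\Diamond(\alpha\wedge\neg p))).$$
In $U(\mathcal M,u)$, the word $\alpha\alpha\beta\alpha$ is different from the root. Making $p$ true only at the root therefore satisfies $\varphi$ there. Hence, $\mathcal M,u\models\exists p\varphi$.

Let $(\mathcal M',u')$ be a $p$-variant of $(\mathcal M,u)$ in a finite $\mathsf L_2$-model. We may assume that $\mathcal M'$ is based on an $\mathsf L_2$-frame. Let $X$ be the set of its worlds that are bisimilar to $u$ up to $p$. Each $z\in X$ has a unique $\alpha$-successor $g(z)\in X$. It also has a unique $\beta$-successor, which in turn has a unique $\alpha$-successor $f(z)\in X$.

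By (F2), $g\circ f$ is the identity on $X$. Since $X$ is finite, $f\circ g$ is the identity as well. But $\varphi$ requires $p$ to be true at $u'$ and false at $f(g(u'))$. So $\varphi$ is false at $u'$. ∎

This phenomenon does not occur for transitive logics, where finite models can be described by the usual Jankov–Fine technique.

**Proposition 20.** *If $\mathsf L\supseteq\mathsf{K4}$ has the FMP and the NUIP, then it has the BNUIP over the finite $\mathsf L$-models.*

*Proof.* Let $E$ be a nested interpolant of $\mho$. Let $\mathcal M,\mathcal I\models E$, where $\mathcal M$ is based on a finite $\mathsf L$-frame. Choose a finite set $P\supseteq\mathit{Var}(\mho)\setminus\{p\}$, with $p\notin P$, such that every atom $q\ne p$ has the same extension in $\mathcal M$ as some $q^*\in P$.

For each world $u$, choose a formula $\lambda_u$ over $P$ that defines in $\mathcal M$ the set of worlds bisimilar to $u$ over $P$. Include among its conjuncts all literals over $P$ true at $u$. The formula
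$$\chi:=\bigwedge_u\Big(\lambda_u\to\bigwedge_{uRv}\Diamond\lambda_v\wedge\Box\bigvee_{uRv}\lambda_v\Big)$$
is true throughout $\mathcal M$. By (iii) and Lemma 3, some $(\mathcal M',\mathcal I')$ on a finite $\mathsf L$-frame satisfies both $\mho$ and $\bigwedge_\sigma\sigma:(\lambda_{\mathcal I(\sigma)}\wedge\chi\wedge\Box\chi)$.

Relate $u'$ to $u$ whenever $\mathcal M',u'\models\lambda_u\wedge\chi\wedge\Box\chi$. By transitivity, this is a bisimulation over $P$. Giving each $q\notin P\cup\{p\}$ the extension of $q^*$ in $\mathcal M'$ makes it a bisimulation up to $p$ without affecting $\mho$. ∎

## 5 Nested uniform interpolation for extensions of S4

We now turn to the implication from the NUIP to the UIP. For an intermediate logic $\Lambda$ and $m,n\in\{1,2,\omega\}$, let $\mathcal K(\Lambda,m,n)$ be the class of finite rooted preorders such that

- the poset of clusters validates $\Lambda$;
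- final clusters have size at most $m$;
- all other clusters have size at most $n$.

The logic Grz.2 is the logic of $\mathcal K(\mathsf{KC},1,1)$, the class of finite rooted posets with a greatest element. The logic Triv is that of a single reflexive world.

**Theorem 21 (Maksimova; see [6, Theorems 3.24 and 8.45] and [14]).** *Every consistent normal extension of S4 with Craig interpolation is the logic of some class $\mathcal K(\Lambda,m,n)$, where $m,n\in\{1,2,\omega\}$ and $\Lambda$ is one of the seven consistent intermediate logics with Craig interpolation.*

Two of these seven logics are IPC, whose finite rooted frames are arbitrary, and KC, whose finite rooted frames are those with a greatest element. For each of the other five, either all rooted frames are linear or all have depth at most two.

The negative part of our classification comes from the following observation.

**Lemma 22.** *Let $\mathsf L\supseteq\mathsf D$ have the NUIP. If finitely many satisfiable multiformulas on the same shape have pairwise disjoint sets of atoms, then their conjunction is satisfiable.*

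*Proof.* It suffices to consider two multiformulas $\mho$ and $\Psi$. Eliminate the atoms of $\mho$ one after another by taking nested interpolants. The final interpolant $E$ has no atoms and is satisfiable by (ii). In D, every atom-free formula is equivalent to $\top$ or $\bot$. So $E$ is true under every interpretation, and $E\wedge\Psi$ is satisfiable. Applying (iii) once for each eliminated atom shows that $\mho\wedge\Psi$ is satisfiable. ∎

For the positive part, we apply ordinary uniform interpolation at each label separately and glue the resulting models along the shape.

**Lemma 23.** *Let $\mathsf L$ be the logic of $\mathcal K:=\mathcal K(\Lambda,m,n)$, where $\Lambda\in\{\mathsf{IPC},\mathsf{KC}\}$. If $\mathsf L$ has the UIP, then it has the NUIP.*

*Proof.* By Lemma 3, we may work with models on frames in $\mathcal K$. Let $\mho$ be a multiformula on $T$. Choose $d\ge2$ bounding the depth of its formulas, and let $\Phi$ be the set of formulas over $\mathit{Var}(\mho)$ of depth at most $d$.

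Each $(\mathcal M,\mathcal I)$ satisfying $\mho$ determines a description $\Theta$, where $\Theta(\sigma)$ is the characteristic formula of $\mathcal I(\sigma)$ for $\Phi$. Only finitely many descriptions arise in this way. Put
$$E:=\bigvee_\Theta\ \bigwedge_{\sigma\in T}\sigma:\exists p\,\Theta(\sigma).$$
Conditions (i) and (ii) hold.

For (iii), let $(\mathcal N,\mathcal J)$ satisfy a $p$-free multiformula $\Psi$ and the disjunct of $E$ obtained from $(\mathcal M,\mathcal I)$ and $\Theta$. Define $\Phi'$ from $\Psi$ in the same way as $\Phi$ from $\mho$, and let $\Theta'(\sigma)$ be the characteristic formula of $\mathcal J(\sigma)$ for $\Phi'$.

The formula $\exists p\,\Theta(\sigma)\wedge\Theta'(\sigma)$ is consistent, and $\Theta'(\sigma)$ is $p$-free. Hence, $\Theta(\sigma)\wedge\Theta'(\sigma)$ is consistent. Choose pairwise disjoint models $\mathcal N_\sigma$ on frames in $\mathcal K$ whose roots $w_\sigma$ satisfy these conjunctions. We may assume that $w_\sigma$ is not in a final cluster, since adding a new root with the valuation of the old one preserves truth.

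If $\Lambda=\mathsf{KC}$, one further adjustment is needed. In this case, for a conjunction $\nu$ of literals, $\Box\Diamond\nu$ says that $\nu$ is realized in the unique final cluster. Its truth value is therefore constant throughout $\mathcal M$, and constant throughout $\mathcal N$. So the final clusters of all the $\mathcal N_\sigma$ realize the same valuations of $\mathit{Var}(\mho)$, and also the same valuations of $\mathit{Var}(\Psi)$.

In this case we replace the final cluster of each $\mathcal N_\sigma$ by that of $\mathcal N_1$, so that all the models share one final cluster. The replacement preserves $w_\sigma$ up to bisimilarity over $\mathit{Var}(\mho)$ and, separately, over $\mathit{Var}(\Psi)$. Thus, $w_\sigma$ still satisfies $\Theta(\sigma)\wedge\Theta'(\sigma)$.

In both cases, let $\mathcal N^*$ be the union of the $\mathcal N_\sigma$ together with the labels of $T$ as new worlds. A label $\sigma$ has the valuation of $w_\sigma$. It sees $\tau$ and all of $\mathcal N_\tau$ whenever $\tau$ is $\sigma$ or a descendant of $\sigma$. The frame of $\mathcal N^*$ belongs to $\mathcal K$, and each $\mathcal N_\sigma$ is a generated submodel.

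We show by induction on formulas in $\Phi\cup\Phi'$ that $\sigma$ and $w_\sigma$ agree on them, for all $\sigma\in T$. Only the case of $\Box\chi$ needs attention. If $\Box\chi$ holds at $\sigma$, then it holds at $w_\sigma$ by transitivity.

Conversely, let $\Box\chi\in\Phi$ hold at $w_\sigma$, and let $\tau$ be $\sigma$ or a descendant of $\sigma$. Then $\Box\chi$ holds at $\mathcal I(\sigma)$, hence at $\mathcal I(\tau)$, and hence at $w_\tau$. So $\chi$ holds throughout $\mathcal N_\tau$ and, by the induction hypothesis, at $\tau$. Thus, $\Box\chi$ holds at $\sigma$. For $\Box\chi\in\Phi'$, the same argument applies with $\mathcal J$ in place of $\mathcal I$.

It follows that the identity interpretation of $T$ into $\mathcal N^*$ satisfies $\mho\wedge\Psi$. ∎

**Theorem 24.** *A consistent normal extension $\mathsf L$ of S4 has the NUIP iff it has the UIP and either $\mathsf L\subseteq\mathsf{Grz.2}$ or $\mathsf L\in\{\mathsf{S5},\mathsf{Triv}\}$. In that case, $\mathsf L$ has the BNUIP both over its countable models and over its finite models.*

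*Proof.* Suppose that $\mathsf L$ has the NUIP. Then it has the UIP and Craig interpolation, so it is the logic of a class $\mathcal K(\Lambda,m,n)$ from Theorem 21.

First let $\mathsf L\supseteq\mathsf{S5}$. By Scroggs's theorem [15], $\mathsf L$ is S5 or the logic of a finite cluster. Suppose that this cluster has $k\ge2$ worlds, and take a shape with $k+1$ labels. For distinct labels $\sigma$ and $\tau$, the multiformula $(\sigma:q_{\sigma\tau})\wedge(\tau:\neg q_{\sigma\tau})$ is satisfiable. By Lemmas 22 and 3, all of these hold together in the $k$-element cluster, which is impossible. So $\mathsf L$ is S5 or Triv.

Now let $\mathsf L\not\supseteq\mathsf{S5}$. Then $\neg\Box q\wedge\Diamond\Box q$ is consistent. So the canonical model has reflexive worlds $uR^cv$ such that $\Box q$ is false at $u$ and true at $v$. Mapping labels to such worlds shows that each of the following four multiformulas is satisfiable:
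$$\begin{array}{lll}
\text{on }\{1,11,12\}:&(11:\Box q)\wedge(12:\neg\Box q),&(11:\neg\Box r)\wedge(12:\Box r);\\[2pt]
\text{on }\{1,11,111\}:&(1:\neg\Box q)\wedge(11:\Box q),&(11:\neg\Box r)\wedge(111:\Box r).
\end{array}$$
By Lemmas 22 and 3, the two multiformulas in each row are jointly satisfied on a frame in $\mathcal K(\Lambda,m,n)$. The first row requires two incomparable worlds. The second requires a chain of three distinct clusters. Therefore, $\Lambda$ is IPC or KC. In either case, $\mathcal K(\Lambda,m,n)\supseteq\mathcal K(\mathsf{KC},1,1)$, so $\mathsf L\subseteq\mathsf{Grz.2}$.

For the converse, let $\mathsf L\subseteq\mathsf{Grz.2}$ have the UIP. Neither the linearity axiom nor the axiom of depth two belongs to Grz.2. So the logic $\Lambda$ given by Theorem 21 is IPC or KC, and Lemma 23 applies.

For S5, every map into a cluster is an interpretation of any shape. Hence, the hypersequent interpolants of [8, Sect. 4] yield nested interpolants. For Triv, we may work in one-world models, where it suffices to erase the labels and take an ordinary uniform interpolant.

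The last statement follows from Theorem 9 and Proposition 20, since the logics in Theorem 21 have the FMP. ∎

**Example 25.** The logic Grz has the UIP [16] and is contained in Grz.2, so it has the NUIP.

By contrast, let $\mathsf L$ be the logic of the two-element cluster. It is tabular and has Craig interpolation [6], so it has the UIP. By Theorem 24, it lacks the NUIP.

Nevertheless, this $\mathsf L$ has the BUIP over its countable models. Its canonical model consists of clusters with at most two worlds. Since that model is image-finite, sending each world of an $\mathsf L$-model to its theory is a bounded morphism. Thus, every pointed $\mathsf L$-model is bisimilar to a pointed cluster with at most two worlds. If such a pointed cluster satisfies $\exists p\varphi$, then Lemma 8 gives a world of the canonical model that satisfies $\varphi$ and has the same $p$-free theory. Both clusters are finite, so this world is a $p$-variant. Hence, over countable models, the BUIP does not imply the NUIP.

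## 6 Conclusion

The NUIP was introduced in [8] as a tool for proving uniform interpolation. We have shown that it is a strictly stronger property of the logic, with a semantic meaning of its own: it is equivalent to the BNUIP over countable models. The UIP has no analogous consequence for formulas, and over finite models the BNUIP can fail even when the NUIP holds. Above S4, the nested method in the form given in [8] can apply only to logics below Grz.2 and to S5 and Triv, whatever calculus is chosen.

Two questions remain open. First, the proof of Theorem 9 treats the successors of a world one at a time, and we do not know whether the NUIP implies the BNUIP over uncountable models. Second, Theorem 24 depends on Maksimova's classification, and we do not have a corresponding description of the logics with the NUIP above T or K4.

## References

[1] P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

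[2] A. Chagrov and M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.

[3] G. D'Agostino. Uniform interpolation, bisimulation quantifiers, and fixed points. In *TbiLLC 2005*, LNCS 4363. Springer, 2007.

[4] M. Fitting and R. Kuznets. Modal interpolation via nested sequents. *Annals of Pure and Applied Logic*, 166(3):274–305, 2015.

[5] T. French. *Bisimulation Quantifiers for Modal Logics*. PhD thesis, University of Western Australia, 2006.

[6] D. M. Gabbay and L. Maksimova. *Interpolation and Definability: Modal and Intuitionistic Logics*. Oxford University Press, 2005.

[7] S. Ghilardi and M. Zawadowski. Undefinability of propositional quantifiers in the modal system S4. *Studia Logica*, 55:259–271, 1995.

[8] I. van der Giessen, R. Jalali, and R. Kuznets. Uniform interpolation via nested sequents and hypersequents. arXiv:2105.10930, 2021.

[9] I. van der Giessen, R. Jalali, and R. Kuznets. Interpolation in proof theory. arXiv:2602.16318, 2026.

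[10] R. Kuznets. Multicomponent proof-theoretic method for proving interpolation properties. *Annals of Pure and Applied Logic*, 169(12), 2018.

[11] R. Kuznets and B. Lellmann. Interpolation for intermediate logics via hyper- and linear nested sequents. In *Advances in Modal Logic*, volume 12. College Publications, 2018.

[12] A. M. Pitts. On an interpretation of second order quantification in first order intuitionistic propositional logic. *Journal of Symbolic Logic*, 57(1):33–52, 1992.

[13] K. Sano. Uniform interpolation of basic tense logic. arXiv:2606.31887, 2026.

[14] S. Santschi and N. C. Vooijs. Interpolation above S4. arXiv:2604.22020, 2026.

[15] S. J. Scroggs. Extensions of the Lewis system S5. *Journal of Symbolic Logic*, 16(2):112–120, 1951.

[16] A. Visser. Uniform interpolation and layered bisimulation. In *Gödel '96*, Lecture Notes in Logic 6, pages 139–164. Springer, 1996.
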